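# Out of Step on the Same Data: A Step-Size Threshold for Replica Discrepancy in Wide Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that differ only in initialization can agree, separate, and agree again during training. Luo and Dong proved this for a width-one linear network with a weak input of scale $a\to0$ and sufficiently small steps. We ask whether width removes the separation. We study two-layer linear networks of width $n$ with Gaussian weights of variance $1/n$, trained by full-batch gradient descent on logistic loss with step $\eta=\kappa a$. The dataset is fixed and nonseparable, with informative strong coordinates and one informative weak coordinate. We give explicit constants $\kappa_-\le\kappa_+$ that delimit two regimes. For fixed $\kappa<\kappa_-$, symmetric KL between replicas vanishes uniformly in time, in probability, however slowly $n\to\infty$. For fixed $\kappa>\kappa_+$ and every width $n=o(a^{-2})$, with probability at least $1/2-\delta$ for any $\delta>0$, replicas agree early, differ by a width-independent amount on $\Omega(a^{-2})$ steps, and then converge to the same predictor. On the task of Luo and Dong with at most 25% label flips, $\kappa_-=\kappa_+$, so the threshold is sharp. The lower bound uses an inequality, valid for any architecture, that converts the one-step motion of a single run into discrepancy between independent runs.

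## 1. Introduction

A wide network averages over many random neurons, so we expect its training curve to depend little on the seed. Yet Luo and Dong [1] observe that ResNets and vision transformers can move apart after an early agreement, even when the runs share everything except initialization. They analyze this resurgence in a two-layer linear network with one strong and one weak input. Both replicas follow one smooth learning curve, and initialization shifts each of them in time.

That theorem has two restrictions. The hidden layer has width one, and the step size satisfies $\eta\le\nu a$ for a small unspecified constant $\nu$. We show that the restrictions are linked. For small steps, the time shifts concentrate as the network widens, and the resurgence disappears. For large steps, a resurgence survives in wide networks, but no smooth learning curve describes the whole run.

The second regime has its own mechanism. Learning the weak coordinate enlarges the output layer until the strong fit becomes unstable. The run must then oscillate for many steps before it can converge. At initialization, however, a single step barely changes the distribution of the weights. A run that starts one step ahead is therefore almost as likely as the original, and an independent replica cannot stay close to both.

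The paper makes three contributions.

- **A general lower bound.** For any model trained by a fixed deterministic update, large one-step prediction changes force replica discrepancy. The loss in probability is a factor of two and an error computed at initialization (Proposition 1).
- **A resurgence that survives width.** For two-layer linear networks with fixed $\eta/a>\kappa_+$, we prove early agreement, a long separation, and late agreement, with probability at least $1/2-\delta$. One gap works for all widths $n=o(a^{-2})$ (Theorem 2).
- **A sharp threshold.** For fixed $\eta/a<\kappa_-$, any diverging width removes the discrepancy at all times (Theorem 1). The two constants coincide on the task of [1] when at most a quarter of the labels are flipped (Corollary 1).

On that task, the width needed for reproducible predictions jumps at the threshold. For a small fixed tolerance, it is bounded as $a\to0$ below the threshold, and at least of order $a^{-2}$ above it.

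## 2. Related work

**Replica discrepancy.** The closest work is [1]. We use its discrepancy measure, its strong and weak inputs, its conditional strong fit, and its finite-step balance identity. Our small-step proof adapts its matching of inner and outer dynamics. Experiments have shown that very small changes of initialization can alter trained predictions [2–4]. We prove a lower bound on such variation during training, in a model whose final predictor is reproducible.

**Finite-width fluctuations.** Bordelon and Pehlevan [5] compute prediction fluctuations of order $n^{-1/2}$ around the infinite-width limit. Glasgow and Bruna [6] obtain bounds uniform in time under loss-decay conditions. Wang and Yang [7] construct initial laws for which the uniform error decays only logarithmically in width, for gradient flow and stable steps. Our lower bound uses ordinary Gaussian initialization and is switched on by the step size alone.

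**Large steps.** Gradient descent often sharpens the loss until it becomes unstable, and then oscillates [8, 9]. These oscillations alter the balance between layers [10, 11]. Periodic orbits of linear networks are analyzed in [12, 13], and a rank-one logistic model is studied in [14]. Liu et al. [15] prove sharpening, self-stabilization, and convergence for a width-one network with two input scales. They use square loss, a clipped weight, and a prescribed initialization region. These results concern one trajectory. To compare replicas, we need bounds on the size and number of oscillating steps that are uniform in width and hold from Gaussian initialization. Our proof does not require the oscillation to be periodic.

**Tools.** We use layer balance [16], the mirror structure of two-layer linear networks [17], and the avoidance of unstable fixed points [18]. Proposition 1 is an elementary coupling argument. It is similar in spirit to time–information uncertainty relations, which bound the speed of an observable by its fluctuations [19].

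## 3. Replica discrepancy at arbitrary width

We first define the comparison for a general classifier, then specify the network and data.

### 3.1 Paired runs and measurements

Two replicas start from independent draws $\theta_0,\theta_0'$ of one law and repeatedly apply the same measurable update $\Phi$. Let $P_{k,i}$ and $P'_{k,i}$ be their predicted class distributions on training example $i$ after $k$ updates. Define

$$
S_k=\frac1{2N}\sum_{i=1}^N\big[\mathrm{KL}(P_{k,i}\Vert P'_{k,i})+\mathrm{KL}(P'_{k,i}\Vert P_{k,i})\big].
$$

We also use the metric $\operatorname{dist}(P,P')=\big(N^{-1}\sum_i\mathrm{TV}(P_i,P'_i)^2\big)^{1/2}$. Pinsker's inequality gives $S_k\ge2\operatorname{dist}(P_k,P_k')^2$.

### 3.2 A two-layer model with one weak coordinate

Fix examples $(x_i,t_i,y_i)\in\mathbb R^d\times\mathbb R\times\{-1,1\}$. The network receives $(x_i,at_i)$ and outputs the logit

$$
u^\top(Vx_i+w\,at_i),\qquad u,w\in\mathbb R^n,\quad V\in\mathbb R^{n\times d}.
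$$

All entries of $\theta=(u,V,w)$ are initialized independently as $\mathcal N(0,1/n)$. Predictions depend only on $z=(s,m)$, where $s=V^\top u$ and $m=a\,u^\top w$. The loss is

$$
\mathcal L(s,m)=\frac1N\sum_i\log\big(1+e^{-y_i(s^\top x_i+mt_i)}\big).
$$

With $(A,B)=-\nabla\mathcal L(s,m)$, the gradient descent map $\Phi$ is

$$
u^+=u+\eta(VA+aBw),\qquad V^+=V+\eta uA^\top,\qquad w^+=w+\eta aBu. \tag{1}
$$

We set $\eta=\kappa a$, keep $\kappa>0$ fixed, and let $a\to0$. Write $s^\circ(m)=\arg\min_s\mathcal L(s,m)$ for the conditional strong fit.

**Standing assumption.** The loss $\mathcal L$ has a unique minimizer $z_*=(s_*,m_*)$, with $m_*>0$, and $s^\circ(0)\ne0$.

Thus the data are nonseparable, and both kinds of coordinate reduce the training loss. The case $m_*<0$ follows by reversing the weak coordinate. The label-flip model of [1] is an instance with $n=d=1$.

## 4. From one-step motion to replica discrepancy

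The following bound applies to the general setting of Section 3.1. Let $\varepsilon$ be the total variation distance between the laws of $\theta_0$ and $\Phi(\theta_0)$.

**Proposition 1 (One-step shift bound).** *For all $b,J>0$ and $k_0\ge0$,*

$$
\mathbb P\Big(\#\{k>k_0:S_k\ge b^2/2\}\ge J/2\Big)\ \ge\ \frac12\,\mathbb P\Big(\#\{k>k_0:\operatorname{dist}(P_k,P_{k+1})\ge b\}\ge J\Big)-\frac\varepsilon2 .
$$

*Proof.* Let $\mathcal A$ be the set of initial pairs for which the event on the left occurs. The run started at $\Phi(\theta_0)$ predicts $P_{k+1}$ at step $k$. If $\operatorname{dist}(P_k,P_{k+1})\ge b$, then $P_k'$ is at distance at least $b/2$ from one of these two predictions. By Pinsker's inequality and counting, the event on the right implies that $(\theta_0,\theta_0')\in\mathcal A$ or $(\Phi(\theta_0),\theta_0')\in\mathcal A$. By independence, the probabilities of these alternatives differ by at most $\varepsilon$. A union bound finishes the proof. ∎

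The error does not grow with training time, and no stability of the later dynamics is required. Appendix A.4 shows when it is small.

**Lemma 1 (The first step is nearly undetectable).** *For gradient descent, $\varepsilon\to0$ in either of the following cases.*

1. *The loss is a fixed $C^2$ function of the weights, the initial law has a fixed continuous positive density, and $\eta\to0$.*
2. *The model is that of Section 3.2 and $na^2\to0$.*

## 5. A threshold in the step size

Let $h(m)$ be the largest eigenvalue of $\nabla_s^2\mathcal L(s^\circ(m),m)$, and put $h_*=h(m_*)$. Define

$$
\kappa_-=\frac{2}{\max_{0\le m\le m_*}m\,h(m)},\qquad \kappa_+=\frac2{m_*h_*}. \tag{2}
$$

Both constants depend only on the data, and $\kappa_-\le\kappa_+$.

### 5.1 Small steps

**Theorem 1 (Width removes the resurgence).** *Fix $\kappa<\kappa_-$. If $a\to0$ and $n\to\infty$, at any relative rate, then $\sup_{k\ge0}S_k\to0$ in probability.*

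The proof is in Appendix C. It shows that the loss decreases throughout training and that the time shift becomes deterministic. In particular, the intermediate gap proved in [1] has no width-independent extension in this regime.

### 5.2 Large steps

We first describe a single run. Given $T$, write $k_0=\lfloor T/\eta\rfloor$.

**Proposition 2 (A long oscillation precedes convergence).** *Fix $\kappa>\kappa_+$. There is $b>0$, depending only on the data and $\kappa$, with the following property. For every $\delta>0$ there are $T,a_0>0$ such that, for all $a<a_0$ and all $n\ge1$, with probability at least $1-\delta$,*

$$
|z_{k_0}-(s^\circ(0),0)|\le\delta,\qquad \#\{k>k_0:\operatorname{dist}(P_k,P_{k+1})\ge b\}\ge b\,a^{-2},\qquad z_k\to z_*.
$$

The proof is in Appendix B. Consecutive iterates are only $\eta a$ apart in the slow time of [1]. Hence no uniformly continuous curve in slow time, however shifted, approximates the run uniformly over $k>k_0$. This holds already at width one.

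**Theorem 2 (Width-independent resurgence).** *Fix $\kappa>\kappa_+$. There is $g>0$, depending only on the data and $\kappa$, with the following property. For every $\delta>0$ there is $T$ such that, for any widths $n=n(a)$ with $na^2\to0$ and all sufficiently small $a$, with probability at least $1/2-\delta$,*

$$
S_{k_0}\le\delta,\qquad \#\{k>k_0:S_k\ge g\}\ge g\,a^{-2},\qquad \lim_{k\to\infty}S_k=0 .
$$

*Proof.* For binary predictions,

$$
S_k=\tfrac12\langle\nabla\mathcal L(z_k)-\nabla\mathcal L(z_k'),z_k-z_k'\rangle\le C|z_k-z_k'|^2 .
$$

Apply Proposition 2 to both replicas with a sufficiently small $\delta'$. The first and third conclusions then hold with probability at least $1-2\delta'$. Proposition 1 and Lemma 1 give the second, with $g=\min(b^2/2,b/2)$, with probability at least $(1-\delta')/2-o(1)$. Intersect these events. ∎

**Why the run must oscillate.** While training is stable, the layers stay balanced and $\eta|u|^2\approx\kappa m$. A balanced minimizer would have $\eta|u|^2\approx\kappa m_*$, whereas a stable minimizer needs $\eta|u|^2\le2/h_*$. Above $\kappa_+$, the run must therefore build an imbalance $|w|^2-|u|^2$ of order $1/\eta$. One step contributes only about $\eta|A|^2$ times a constant, so $\sum_k|A_k|^2$ must be of order $\eta^{-2}$. The proof shows that a constant fraction of this sum comes from steps on which $|A_k|$ is bounded below.

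### 5.3 Sharpness on the label-flip task

The task of [1] has flip rate $\rho$ and group targets $q_\pm=1-\rho\pm\zeta$, where $0<\zeta<\rho<1/2$. Its loss is $\frac12\sum_\pm[\log(1+e^{s\pm m})-q_\pm(s\pm m)]$.

**Corollary 1 (Exact threshold).** *If $3\zeta^2\le\rho(1-\rho)$, and in particular if $\rho\le1/4$, then*

$$
\kappa_-=\kappa_+=\frac{4}{(\operatorname{logit}q_+-\operatorname{logit}q_-)\,(\rho(1-\rho)-\zeta^2)} .
$$

*Proof.* On the conditional curve, the group probabilities are $1-\rho\pm H$, where $H$ increases from $0$ to $\zeta$ as $m$ goes from $0$ to $m_*$. Thus

$$
h=\rho(1-\rho)-H^2,\qquad m=\frac12\int_{1-\rho-H}^{1-\rho+H}\frac{dq}{q(1-q)} .
$$

The integrand is convex, so the trapezoid bound gives $m\le H\,dm/dH$. Consequently $d(mh)/dH\ge(\rho(1-\rho)-3H^2)\,dm/dH\ge0$, and the maximum in (2) is attained at $m_*$. ∎

For the values $\rho=0.1$ and $\zeta=0.025$ used in [1], the threshold is $\eta\approx79a$. The two-layer experiments there lie well below it.

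## 6. Discussion and conclusion

Replicas of a two-layer linear network can separate for two reasons. They can traverse a smooth curve at different times, as in [1], or they can be out of step during an oscillation. Below $\kappa_-$, width suppresses the first effect. Above $\kappa_+$, the second persists at every width $o(a^{-2})$, although both runs end at the same predictor.

Several questions remain. We do not treat $\kappa_-\le\kappa\le\kappa_+$, the limit $\eta/a\to\infty$, or minibatch noise. Theorem 2 says nothing about widths of order $a^{-2}$ or larger. Its separation times are random, and we give no upper bound on them. Proposition 1 applies to nonlinear networks, but we do not claim that oscillation explains the vision experiments of [1].

## LLM usage statement

This paper was written by a language model. It reports no numerical experiments.

## References

1. Y. Luo and B. Dong. Growing apart on the same data: Training-time double descent of replica discrepancy. arXiv:2305.15907.
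2. C. Summers and M. J. Dinneen. Nondeterminism and instability in neural network optimization. ICML, 2021.
3. K. Jordan. On the variance of neural network training with respect to test sets and distributions. arXiv:2304.01910.
4. G. S. Altıntaş, D. Kwok, C. Raffel, and D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. ICML, 2025.
5. B. Bordelon and C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. NeurIPS, 2023.
6. M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
7. Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
8. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
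9. A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.
10. Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. ICLR, 2022.
11. I. Kreisler, M. S. Nacson, D. Soudry, and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
12. A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.
13. E. Litman. The origin of edge of stability. arXiv:2604.20446.
14. Understanding edge of stability in rank-1 linear models for binary classification. arXiv:2612.29835.
15. L. Liu, Z. Zhang, S. Du, and T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809.
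16. S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
17. S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. ICML, 2021.
18. J. D. Lee et al. First-order methods almost always avoid strict saddle points. Mathematical Programming, 2019.
19. S. B. Nicholson, L. P. García-Pintos, A. del Campo, and J. R. Green. Time–information uncertainty relations in thermodynamics. Nature Physics, 2020.
20. S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982–1983, Bologna, 1984.

---

# Supplementary material

Appendix A gives the exact identities and preliminary estimates. Appendix B proves Proposition 2, and Appendix C proves Theorem 1.

We take $a\le1$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\Delta$ a one-step increment. Constants $c,C>0$ and $O(\cdot)$ depend only on the data and $\kappa$. The terms $O_R(\cdot)$ and $o(\cdot)$ may also depend on fixed auxiliary parameters such as $R$ and $T$. Unless stated otherwise, no estimate depends on $n$ or on the step index.

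## A. Exact geometry and preliminary estimates

### A.1 Loss and update identities

Uniqueness of the minimizer implies that the vectors $(x_i,t_i)$ span $\mathbb R^{d+1}$, and that every $z\ne0$ gives some example a negative margin. Hence $\nabla^2\mathcal L\succ0$, and there are $c_0,K>0$ with

$$
\mathcal L(z)\ge c_0|z|,\qquad |\nabla\mathcal L|\le K,\qquad\|\nabla^2\mathcal L\|\le K .
$$

Put $\bar{\mathcal L}(m)=\mathcal L(s^\circ(m),m)$, $F=-\bar{\mathcal L}'$, and $r=|(A,B)|$. Then $\bar{\mathcal L}''>0$ and $F(m)=B(s^\circ(m),m)$. On any bounded set, strong convexity gives the following, with constants depending on the set:

$$
\begin{gathered}
\mathcal L-\bar{\mathcal L}\asymp|A|^2\asymp|s-s^\circ(m)|^2,\qquad B=F(m)+O(|A|),\\
r\asymp|z-z_*|\asymp|A|+|m-m_*|,\qquad F(m)/(m_*-m)\asymp1 .
\end{gathered}\tag{3}
$$

On such a set, the distance between two predictions is also comparable to $|z-z'|$.

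Define

$$
\begin{gathered}
\lambda=\eta|u|^2,\qquad\omega=\eta|w|^2,\qquad p=VA+aBw,\qquad\psi=u^\top p=s^\top A+mB,\\
X=\lambda(|A|^2+a^2B^2),\qquad Y=\eta|p|^2,\\
D=VV^\top+ww^\top-uu^\top,\qquad E=\eta\operatorname{tr}D=\omega-\lambda+\eta|V|^2 .
\end{gathered}
$$

Cauchy–Schwarz gives $\kappa^2m^2\le\lambda\omega$. Convexity gives

$$
\psi\le\mathcal L(0)-\mathcal L(z)\le\log2-c_0|z| . \tag{4}
$$

Expanding (1) yields the exact identities

$$
\Delta s=\lambda A+\eta V^\top p+\eta^2\psi A,\qquad \Delta m=a^2\lambda B+\eta a\,w^\top p+\eta^2a^2\psi B, \tag{5}
$$

$$
\Delta\lambda=\eta^2(2\psi+Y),\qquad \Delta\omega=\eta^2(2mB+a^2\lambda B^2),\qquad\Delta E=\eta^2(X-Y), \tag{6}
$$

$$
\Delta D=\eta^2(|A|^2+a^2B^2)\,uu^\top-\eta^2pp^\top . \tag{7}
$$

The two rank-one matrices in (7) have norms $\eta X$ and $\eta Y$.

Regard $\theta$ as an $n\times(d+2)$ matrix. Then $\theta^+=\theta(I+\eta\Xi)$, where $\Xi$ is symmetric, has first row $(0,A^\top,aB)$, and has zero lower right block. Thus $|\theta^+|\le(1+K\eta)|\theta|$, and the Gram matrix $G=\theta^\top\theta$ obeys a recursion that does not involve $n$.

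### A.2 Descent and balance

Call a state *regular* if $\lambda$ and $\omega$ are bounded and $\eta\|V\|^2=o(1)$. At a regular state, $X$ is bounded and $Y=o(1)$. Let $\hat h$ be the maximum of $\|\nabla_s^2\mathcal L\|$ on the segment from $z$ to $z^+$.

**Lemma 2 (Descent).** *At a regular state,*

$$
\Delta\mathcal L\le-\big(1-\tfrac12\lambda\hat h-o(1)\big)(X+Y).
$$

*In particular, $\Delta\mathcal L\le-\frac12(X+Y)$ whenever $\lambda\le\lambda_0:=1/(2K)$ and $a$ is small.*

*Proof.* Since $|\psi|\le|u||p|$, the terms containing $\psi$ in (5) have joint norm at most $\eta\sqrt{XY}$. The other terms containing $p$ have joint norm at most $\sqrt\eta(\|V\|+a|w|)\sqrt Y$. Hence $\Delta z=(\lambda A,0)+o(1)\sqrt{X+Y}$. Also,

$$
\langle(A,B),\Delta z\rangle=X+Y+\eta^2\psi(|A|^2+a^2B^2)=(1+O(\eta))(X+Y).
$$

Apply Taylor's theorem and use $\lambda^2|A|^2\le\lambda X$. ∎

**Lemma 3 (Balanced states).** *Put $\mu=u^\top w=m/a$. If $\|D\|$ and $|z|$ are at most $R'$, then $\|V\|$, $|V^\top w|$, $\big||u|^2-|\mu|\big|$, and $\big||w|^2-|\mu|\big|$ are bounded in terms of $R'$ alone. In particular, the state is regular, and both $\lambda$ and $\omega$ equal $\kappa|m|+o(1)$.*

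*Proof.* In this proof $O(1)$ depends on $R'$. If $|u|\le1$, then $VV^\top+ww^\top=D+uu^\top$ is bounded, and the claims follow.

Suppose $|u|>1$. For unit $\xi\perp u$, we have $|V^\top\xi|^2+(w^\top\xi)^2=\xi^\top D\xi=O(1)$. Along $u$, the components of $V$ and $w$ are $s/|u|$ and $\mu/|u|$. Thus $V$ is bounded. The identity $u^\top Du=|s|^2+\mu^2-|u|^4$ gives $\mu^2=|u|^4+O(|u|^2)$, so $|\mu|=|u|^2+O(1)$. Finally, $|w|^2=\mu^2/|u|^2+O(1)$ and $V^\top w=s\mu/|u|^2+O(1)$. ∎

### A.3 Unstable limits and the initial strong fit

We include the standard argument for the next lemma because $\Phi$ need not be injective.

**Lemma 4 (Unstable limits are null).** *Let $\Psi$ be a real-analytic self-map of Euclidean space whose Jacobian determinant is not identically zero. Call a fixed point unstable if the Jacobian there is symmetric and has an eigenvalue of modulus greater than one. The points whose orbits converge to an unstable fixed point form a Lebesgue-null set.*

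*Proof.* At an unstable fixed point, split vectors orthogonally as $\xi=\xi_1+\xi_2$, according to eigenvalues of modulus greater than one and at most one. Take a sufficiently small ball around the point. If two points of the ball have a difference with $|\xi_1|\ge|\xi_2|$, their images have the same property, and $|\xi_1|$ grows by a fixed factor greater than one. The points whose forward orbits remain in the ball therefore lie on a Lipschitz graph of positive codimension, which is null.

Countably many such balls cover all unstable fixed points. Preimages of null sets are null, since $\Psi$ is a local diffeomorphism outside the null zero set of its Jacobian determinant. Take all iterated preimages of the graphs. ∎

The lemma applies to $\Phi$ when $\eta K<1$, because the Hessian in $\theta$ has norm at most $K$ at the origin.

**Lemma 5 (Strong fit).** *For every $\delta>0$ there is $T$ such that, for all small $a$ and all $n$, we have $|z_{k_0}-(s^\circ(0),0)|\le\delta$ with probability at least $1-\delta$.*

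*Proof.* On $0\le\eta k\le T$, the recursion for $G$ is a consistent Euler scheme. As $a\to0$, it converges to the Gram matrix of the gradient flow of $\mathcal L(V^\top u,0)$, uniformly over bounded $G_0$. Also $m\to0$, and $\mathbb E|\theta_0|^2=d+2$ for every $n$. It suffices to show that this flow has $s(T)\to s^\circ(0)$ in probability, uniformly in $n$.

The flow conserves $VV^\top-uu^\top$ and keeps $s$ bounded. Since $|u|^4=|s|^2-u^\top(VV^\top-uu^\top)u$, both $u$ and $V$ are bounded. A bounded gradient-flow trajectory of a real-analytic function converges to a critical point [20]. There, either $A=0$, so that $s=s^\circ(0)$, or $u=0$ and $A\ne0$.

In the second case, the second variation in the direction $(\xi,\sigma\xi A^\top)$ is

$$
\xi^\top V\,\nabla_s^2\mathcal L\,V^\top\xi-2\sigma|\xi|^2|A|^2,
$$

which is negative for $\xi\ne0$ and large $\sigma$. Lemma 4, applied to the time-one map, excludes such limits almost surely. This handles any finite set of widths.

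For all large $n$, we have $\|G_0-I\|\le1/2$ with high probability. The component of $u_0$ orthogonal to the columns of $V_0$ then has squared norm at least $1/2$. So the conserved matrix $uu^\top-VV^\top$ has an eigenvalue at least $1/2$, and $|u|^2\ge1/2$ at all times. Hence $\dot{\mathcal L}\le-|A|^2/2$, and (3) gives exponential convergence with uniform constants. ∎

### A.4 Proof of Lemma 1

Let $\varphi$ be the initial density. On the ball $|\theta|\le R$, the Hessian of the loss has norm $O_R(1)$, so $\Phi$ is injective there for small $\eta$. Suppose that

$$
\varphi(\theta)\le e^{o(1)}\varphi(\Phi(\theta))\,|\det\nabla\Phi(\theta)| \tag{8}
$$

uniformly on a subset $\Omega$ of this ball. Changing variables gives, for every measurable $\mathcal B$,

$$
\mathbb P(\Phi(\theta_0)\in\mathcal B)\le\mathbb P(\theta_0\notin\Omega)+e^{o(1)}\mathbb P(\theta_0\in\mathcal B).
$$

Thus $\varepsilon\le\mathbb P(\theta_0\notin\Omega)+o(1)$. In the first case, (8) holds on the entire ball by continuity. Let $R\to\infty$.

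In the second case, take $\Omega=\{|\theta|\le R,\ |z|\le R/\sqrt n\}$. Since $\mathbb E|z_0|^2\le(d+1)/n$, its complement has probability $O(R^{-2})$.

The Hessian in $\theta$ is a sum of two matrices of norm $O_R(1)$. One has rank at most $d+1$. The other couples only $u$ to $(V,w)$ and has trace zero. Therefore $\log\det\nabla\Phi=O_R(\eta+\eta^2n)$. On $\Omega$,

$$
\tfrac n2\big(|\Phi(\theta)|^2-|\theta|^2\big)=2n\eta\psi+O_R(n\eta^2)=O_R(\eta\sqrt n+\eta^2n).
$$

These bounds prove (8) when $na^2\to0$. Again let $R\to\infty$. ∎

## B. Proof of the oscillation bound

Fix $\kappa>\kappa_+$, so that $\lambda_0<2/h_*<\kappa m_*$. The standing assumption allows us to choose

$$
\bar{\mathcal L}(0)<\ell_0<\min\{\log2,\ \bar{\mathcal L}(-\lambda_0/(2\kappa))\}.
$$

We work on the event that $|\theta_0|\le R$, $\mathcal L(z_{k_0})\le\ell_0$, and $|z_{k_0}-(s^\circ(0),0)|\le\delta$. By Lemma 5, suitable $R$ and $T$ give it probability at least $1-\delta$, uniformly in $n$. We prove the other two conclusions of Proposition 2 almost surely on this event, with $b$ independent of $R$ and $T$.

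### B.1 Entry into weak learning

Let $k_1$ be the first index with $\lambda\ge\lambda_0$. Since $|\theta_k|\le Re^{KT}$ for $k\le k_0$, we have $k_1>k_0$ for small $a$.

Every step before $k_1$ satisfies $\Delta\mathcal L\le-\frac12(X+Y)$. Indeed, suppose that this holds before $k$. Then $\sum_{j<k}(X_j+Y_j)\le2\mathcal L(z_0)$, so $z_k$ is bounded and (7) bounds $D_k$. Lemma 3 makes the state regular, and Lemma 2 continues the induction.

The time $k_1$ is finite. Otherwise $\sum_kX_k<\infty$. For $k\ge k_0$, the bound $\mathcal L(z_k)\le\ell_0<\log2$ keeps $z_k$, and hence $u_k$, away from zero. Thus $r_k\to0$ and $z_k\to z_*$. Lemma 3 then gives $\lambda_k>\lambda_0$ for large $k$, a contradiction.

At $k_1$, equation (6) and Lemma 3 give

$$
\lambda,\ \omega,\ \kappa m=\lambda_0+o(1),\qquad E=o(1),\qquad|z|\le1/c_0,\qquad\|V\|+\|D\|=O_R(1). \tag{9}
$$

The sign of $m$ is positive because $\bar{\mathcal L}(m)\le\ell_0$.

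### B.2 A summable residual

We shall choose constants $M$ and $\lambda_1\le\lambda_0$ that depend only on the data and $\kappa$. Let $k_2\le\infty$ be the first index after $k_1$ at which one of the conditions

$$
\lambda\ge\lambda_1/2,\qquad m>0,\qquad\lambda+\omega+|s|\le M,\qquad\|V\|\le a^{-1/8} \tag{10}
$$

fails. Our choice will make them hold at $k_1$. For now, constants may depend on $M$ and $\lambda_1$.

States satisfying (10) are regular and have bounded $z$. One step changes $\lambda,\omega,m,V$ by $o(1)$ and $s$ by $O(1)$. The size bounds in (10) therefore hold at $k_2$ up to constant factors.

**Removing the fast motion from the weak coefficient.** Put $\chi=\eta aV^\top w$. For $k_1\le k<k_2$, we have $|\chi|=O(a^{11/8})$ and $\eta\|V\|^2=O(a^{3/4})$. Equations (1), (5), and (6) give

$$
\begin{aligned}
\Delta s&=\lambda A+O(a^{3/4}r),&\Delta m&=\chi^\top A+a^2(\lambda+\omega)B+O(a^4r),\\
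\Delta\lambda&=O(a^2r),&\Delta\chi&=\eta^2[mA+a^2B(s+\lambda A)].
\end{aligned}\tag{11}
$$

Define the corrected weak error

$$
e=m-m_*-\chi^\top(s-s_*)/\lambda .
$$

Then $e=m-m_*+o(r)$, so $r\asymp|A|+|e|$. Its increment is

$$
\Delta e=\Delta m-\chi^\top\Delta s/\lambda-\big(\Delta(\chi/\lambda)\big)^\top(s^+-s_*).
$$

The middle term cancels $\chi^\top A$ up to $O(a^{17/8}r)$. The last term is $O(a^2|A|)+o(a^2r)$. By (3),

$$
\Delta e=a^2\big[(\lambda+\omega)F(m_*+e)+O(|A|)+o(r)\big].
$$

Since $eF(m_*+e)\le-ce^2$, Young's inequality yields

$$
\Delta(e^2)\le a^2(-cr^2+C|A|^2).
$$

On the other hand, $X\ge\lambda_1|A|^2/2$ and $Y=o(r^2)$. Thus (6) gives $\Delta E\ge a^2(c|A|^2-o(r^2))$. For a large constant $C'$, the bounded quantity $e^2-C'E$ decreases by at least $ca^2r^2$ at every step. Therefore

$$
a^2\sum_{k_1\le k<k_2}r_k^2\le C . \tag{12}
$$

**Controlling the remaining hidden directions.** Let $\Pi$ project onto $u^\perp$, and set $V_*=m_*V-aws_*^\top$. Then $V_*^\top u=m_*s-ms_*=O(r)$. By (1),

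$$
V_*^+=\Pi V_*+uv^\top,\qquad v=\frac{V_*^\top u}{|u|^2}+\eta(m_*A-a^2Bs_*)=O(\eta r).
$$

Since $u=u^+-\eta p$, we obtain $\Pi^+V_*^+=\Pi^+(\Pi V_*-\eta pv^\top)$. Also $m_*\|V\|\le\|\Pi V_*\|+o(1)$ and $|p|\le r(\|V\|+a|w|)$. Hence

$$
1+\|\Pi^+V_*^+\|\le(1+C\eta^2r^2)(1+\|\Pi V_*\|).
$$

Equations (9) and (12) now give $\|V\|=O_R(1)$ on $[k_1,k_2]$.

It follows that $Y=O_R(ar^2)$, so $\eta\sum Y=O_R(1)$. By (7), $D\succeq-O_R(1)I$ on this interval. Testing this inequality along $u$ gives $|u|^2\le|w|^2+O_R(1)$. Testing it on $w^\perp$ shows that the component of $u$ orthogonal to $w$ is $O_R(1)$. Thus, on $[k_1,k_2]$,

$$
\kappa^2m^2=\lambda\omega+o(1),\qquad E=\omega-\lambda+o(1),\qquad\lambda\le\kappa|m|+o(1). \tag{13}
$$

### B.3 Bounded trajectories

We now choose the constants and show that $k_2=\infty$. In the two upper bounds below, $M$ and $\lambda_1$ affect only how small $a$ must be.

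**Upper bounds on $\lambda,\omega,m$.** Set $R_0=4/c_0$. At a step with $m\ge R_0$, equations (4), (6), and (13) give

$$
\Delta\lambda\le-\eta^2c_0m,\qquad\Delta E\le\eta^2K^2\lambda\le2\eta^2K^2\kappa m .
$$

Such a step increases neither $\lambda$ nor $U=E+2K^2\kappa\lambda/c_0$.

Call an index an *anchor* if $\lambda\ge\lambda_0$ and $m\le R_0+1$. By (9), $k_1$ is an anchor. By (13), $\lambda$, $\omega$, and $U$ are bounded at anchors by a constant independent of $M$ and $\lambda_1$.

Fix a finite $k\in[k_1,k_2]$, and let $j\le k$ be the last anchor. After $j$, the variable $\lambda$ cannot cross $\lambda_0$ upward. Such a step would start with $m<R_0$ and end at another anchor. So $(j,k]$ consists of two consecutive stretches, either of which may be empty.

- On the first, $\lambda\ge\lambda_0$ and $m>R_0+1$. Neither $\lambda$ nor $U$ increases.
- On the second, $\lambda<\lambda_0$. Lemma 2 bounds $\sum X$, so $E$ increases by $O(\eta^2)$ in total.

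Hence $E_k\le U_j+o(1)$ and $\lambda_k\le\lambda_j+o(1)$. By (13), $\lambda,\omega,|m|\le M_1$ on $[k_1,k_2]$, for a constant $M_1$ independent of $M$ and $\lambda_1$.

**Upper bound on $s$.** Equations (4) and (11) give

$$
\Delta|s|^2\le\lambda\big(2\log2-2c_0|s|+2KM_1+K^2M_1\big)+o(1).
$$

Choose $M_2\ge R_0$ so that the bracket is at most $-1$ when $|s|\ge M_2$. Then $|s|$ decreases at such steps. Since $|\Delta s|\le KM_1+1$, we have $|s|\le M_2+KM_1+1$ on $[k_1,k_2]$. We fix $M=2M_1+M_2+KM_1+2$.

**Lower bounds.** Fix $\lambda_1\le\lambda_0$ with $\sqrt{\lambda_1M}\le\kappa m_*/2$. Before $k_2$, (13) gives $m\ge\lambda_1/(4\kappa)$, so $m$ is still positive at $k_2$.

At a step with $\lambda<\lambda_1$, we also have $m\le m_*/2$. Thus $mF(m)\ge c$, and

$$
\Delta\lambda\ge2\eta^2\psi\ge2\eta^2(c-C|A|)\ge-C'\eta^2|A|^2 .
$$

On any stretch of consecutive such steps, Lemma 2 gives $\sum|A|^2\le C$. Therefore $\lambda\ge\lambda_1-o(1)$ on $[k_1,k_2]$.

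All conditions in (10) would thus hold at a finite $k_2$. Hence $k_2=\infty$, and (11)–(13) hold for all $k\ge k_1$. The constant in (12) depends only on the data and $\kappa$.

### B.4 Convergence and the final imbalance

By (12), $z_k\to z_*$. We next show that the weights converge. In this paragraph only, constants may depend on $a$, $n$, and $R$. The orbit lies in a compact set on which $u\ne0$. By (5), $\Delta z=\mathsf N(\theta)(A,B)+O(r^2)$, where $\mathsf N$ is polynomial in $\theta$ and $\mathsf N\succeq a^2\lambda I$. Since $\Delta\theta$ is linear in $(A,B)$, we can write $\Delta\theta=W(\theta)\Delta z+O(r^2)$, with $W$ Lipschitz on this compact set. The sequence $\theta_k-W(\theta_k)(z_k-z_*)$ has increments $O(r_k^2+r_kr_{k+1})$. These are summable, so $\theta_k$ converges to a fixed point.

Put $H_*=\nabla^2_s\mathcal L(z_*)$. At the limit, the $V$-block of the Hessian is $uu^\top\otimes H_*$. If $\lambda_\infty h_*>2$, the Jacobian of $\Phi$ has an eigenvalue below $-1$. Lemma 4 therefore gives $\lambda_\infty\le2/h_*$ almost surely.

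Define $\mathcal E(\lambda)=\kappa^2m_*^2/\lambda-\lambda$. It satisfies $\mathcal E'\le-1$ and $\mathcal E(\kappa m_*)=0$. Since $\lambda\omega\ge\kappa^2m^2$,

$$
E_\infty\ge\mathcal E(2/h_*)=\frac2{h_*}\Big(\frac{\kappa^2}{\kappa_+^2}-1\Big)>0 . \tag{14}
$$

### B.5 Counting large steps

Choose $\lambda_\circ\in(2/h_*,\kappa m_*)$ so that $2/\lambda_\circ$ is not an eigenvalue of $H_*$. Put $E_\circ=\mathcal E(\lambda_\circ)$. Take $\gamma>0$ small enough that $[E_\circ-\gamma,E_\circ+\gamma]\subset(0,\mathcal E(2/h_*))$.

By (9) and (14), $E$ crosses this interval upward, in increments of size $O(\eta^2)$. There is therefore a finite interval $\mathcal I$ of steps after $k_1$ on which $|E-E_\circ|\le\gamma$ and over which $E$ gains at least $\gamma$. Equations (6) and (12) imply

$$
a^2\sum_{k\in\mathcal I}|A_k|^2\ge c\gamma . \tag{15}
$$

Call $k\in\mathcal I$ *near* if $|z_k-z_*|\le\gamma$, and *far* otherwise. At a near step, (13) gives $\mathcal E(\lambda)=E_\circ+O(\gamma)$, so $\lambda=\lambda_\circ+O(\gamma)$. By (11),

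$$
A^+=(I-\lambda_\circ H_*)A+O(\gamma|A|)+o(r).
$$

Consider the quadratic form $Q(A)=A^\top\operatorname{sign}(\lambda_\circ H_*-2I)A$. In an eigenbasis of $H_*$, with eigenvalues $h_j$,

$$
Q\big((I-\lambda_\circ H_*)A\big)-Q(A)=\sum_j\lambda_\circ h_j\,|\lambda_\circ h_j-2|\,A_j^2\ge2c_1|A|^2
$$

for some $c_1>0$. Fix $\gamma$ small enough that $\Delta Q\ge c_1|A|^2-o(r^2)$ at near steps. At far steps, (11) gives $|A^+|\le C|A|+o(r)$, and hence $\Delta Q\ge-C|A|^2-o(r^2)$.

Sum over $\mathcal I$. Since $Q(A_k)$ is bounded, (12) yields

$$
a^2\sum_{\rm near}|A_k|^2\le Ca^2\sum_{\rm far}|A_k|^2+o(1).
$$

Together with (15), this gives $a^2\sum_{\rm far}|A_k|^2\ge c_2>0$.

By (3) and (12), there are at most $C_2a^{-2}$ far steps. Those with $|A|^2<c_2/(2C_2)$ contribute at most $c_2/2$. Since $|A|\le K$, at least $c_2/(2K^2a^2)$ steps have $|A|^2\ge c_2/(2C_2)$.

At each of these steps, $|\Delta s|\ge\lambda_1|A|/2-o(1)\ge c$. Both endpoints lie in the fixed bounded set given by (10), so $\operatorname{dist}(P_k,P_{k+1})\ge c$. All these constants depend only on the data and $\kappa$. This proves Proposition 2. ∎

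## C. Proof of agreement below the threshold

Fix $\kappa<\kappa_-$. As $n\to\infty$, we have $G_0\to I$ in probability. It therefore suffices to prove $\sup_k|z_k-z_k'|\to0$ along deterministic sequences with $a\to0$ and $G_0,G_0'\to I$.

### C.1 Stability and strong tracking

Choose $\gamma>0$ with $\kappa mh(m)\le2-3\gamma$ on $[0,m_*]$. We prove by induction that every step satisfies

$$
\lambda\hat h\le2-2\gamma . \tag{16}
$$

Suppose that (16) holds before $k$. As in B.1, Lemmas 2 and 3 show that the loss decreases on these steps, that $\|D_j-D_0\|=O(\eta)$ for $j\le k$, and that the conclusions of Lemma 3 hold for $j\le k$. The matrix $-D_0$ has an eigenvalue $1+o(1)$, and $-D\preceq uu^\top$. Hence $|u_j|^2\ge1/2$.

By (5) and the bound on $V^\top w$,

$$
\Delta z=(\mathsf N_sA,0)+O(\eta a),\qquad\mathsf N_s=\lambda I+\eta V^\top V,\qquad\tfrac\eta2I\preceq\mathsf N_s\preceq(\lambda+O(\eta))I .
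$$

The function $\mathcal H=\mathcal L-\bar{\mathcal L}$ has gradient $(-A,F-B)=O(|A|)$. For each step before $k$, Taylor's theorem, (3), and (16) give

$$
\begin{aligned}
\Delta\mathcal H&\le-A^\top\mathsf N_sA+\tfrac12\hat h|\mathsf N_sA|^2+C\eta a|A|+C\eta^2a^2\\
&\le-c\eta\mathcal H+C\eta a^2 .
\end{aligned}
$$

Consequently, for $j\le k$,

$$
|A_j|\le C(e^{-c\eta j}+a). \tag{17}
$$

Put $k_\star=\lfloor\log(1/a)/(4K\eta)\rfloor$. If $k\le k_\star$, then $|\theta_k|^2=O(a^{-1/2})$. Thus $\lambda_k$ and $m_k$ are $o(1)$, and (16) holds at $k$.

If $k>k_\star$, then $A_j=o(1)$ for $k_\star\le j\le k$. So $\lambda_k\hat h_k=\kappa|m_k|h(m_k)+o(1)$, and it remains to locate $m_k$. Loss monotonicity gives $\bar{\mathcal L}(m_k)\le\mathcal L(z_{k_\star})=\bar{\mathcal L}(0)+o(1)$, so $m_k\ge-o(1)$. If $m$ has reached $m_*$, it first did so at a state $z_*+o(1)$. Loss monotonicity then gives $z_k=z_*+o(1)$. Hence $m_k\le m_*+o(1)$, and (16) holds at $k$.

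This closes the induction. The loss decreases at every step, and (17) and the conclusions of Lemma 3 hold at all times.

### C.2 A deterministic entry time

Use slow time $\tau=\eta ak$. Fix a large $L$, and follow the run until $|\mu|$ first reaches $L$. By Lemma 3, $\theta$ remains bounded in terms of $L$.

Write $\theta_k=\theta_0\Lambda_k$ and $\Sigma=\operatorname{diag}(-1,1,\dots,1)$, so that $D_k=\theta_k\Sigma\theta_k^\top$. Since $G_0\to I$ and $D_k-D_0=o(1)$, the matrices $\Lambda_k$ are bounded and satisfy $\Lambda_k\Sigma\Lambda_k^\top=\Sigma+o(1)$. Every limit point $G$ of the Gram matrices is therefore positive definite and satisfies $G\Sigma G=\Sigma$.

Put $\beta=(s,\mu)$ and $\alpha=\sqrt{1+|\beta|^2}$. Solving the diagonal blocks of $G\Sigma G=\Sigma$ shows that, uniformly on this part of the run,

$$
|u|^2=\alpha+o(1),\qquad(V,w)^\top(V,w)=I+\frac{\beta\beta^\top}{1+\alpha}+o(1).
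$$

Equation (5) becomes

$$
\Delta\beta=\eta\big(\mathsf N_\infty+o(1)\big)(A,aB),\qquad\mathsf N_\infty=(1+\alpha)I+\frac{\beta\beta^\top}{1+\alpha}.
$$

Let $\phi(\beta)=\mu/\sqrt{1+\alpha}$. Using $\mathsf N_\infty\beta=2\alpha\beta$, differentiation gives $\mathsf N_\infty\nabla\phi=(0,\dots,0,\sqrt{1+\alpha})$. Thus

$$
\Delta\phi=\eta aB\sqrt{1+\alpha}+o(\eta)(|A|+a).
$$

By (17), the errors sum to $o(1)$ over bounded slow time. After step $k_\star$, which occurs at slow time $o(1)$, we have $s=s^\circ(0)+o(1)$ and $B=F(0)+o(1)$.

For fixed $s$, the map $\mu\mapsto\phi$ is an increasing diffeomorphism of $\mathbb R$. With $s=s^\circ(0)$, we may therefore regard $\alpha$ as a smooth function of $\phi$. By Gronwall's inequality, $\phi$ converges uniformly to the solution of

$$
\frac{d\phi}{d\tau}=F(0)\sqrt{1+\alpha},\qquad\phi(0)=0 .
$$

This solution increases at rate at least $F(0)>0$. The run therefore exits at $\mu=L+o(1)$, at slow time $\tau_L+o(1)$, where $\tau_L>0$ is deterministic.

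### C.3 The common outer curve

Put $\hat m=a|w|^2$. Lemma 3 gives $\hat m=|m|+O(a)$, with a constant independent of $L$. At the exit above, $\hat m=a(L+O(1))$. From then on, (17) gives $A=O(a)$. While $m>0$, equations (3) and (6) give

$$
\Delta\hat m=2\eta a\big(\hat mF(\hat m)+O(a)\big).
$$

For large $L$ and small $a$, this is positive on $aL/2\le\hat m\le m_*-1/L$. Since $|m|\ge\hat m-O(a)$ and $\Delta m=O(\eta a)$, the sign of $m$ stays positive on this range.

Let $\Theta:(0,m_*)\to\mathbb R$ be an antiderivative of $1/(2mF(m))$. It is an increasing bijection with a Lipschitz inverse. On the same range,

$$
\Delta\Theta(\hat m)=\eta a\big(1+O(a/\hat m)+O(aL)\big).
$$

The passage takes slow time $O(\log(1/a))$, so the last error sums to $o(1)$. The first error sums to at most

$$
Ca\int_{aL/2}^{m_*-1/L}\frac{dm}{m^2F(m)}+o(1)=O(1/L)+o(1).
$$

At entry, $\Theta(\hat m)=\Theta(aL)+O(1/L)$. Define the deterministic curve

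$$
\bar m(\tau)=\Theta^{-1}\big(\Theta(aL)+\tau-\tau_L\big).
$$

During the passage we obtain

$$
|m_k-\bar m(\eta ak)|\le C/L+o(1). \tag{18}
$$

Before the passage, both terms are $o(1)$. After it, loss monotonicity keeps $m_k$ within $O(1/L)$ of $m_*$, and $\bar m$ increases toward $m_*$. Hence (18) holds for all $k$.

Apply (18) to both replicas, take $a\to0$, and then let $L\to\infty$. This gives $\sup_k|m_k-m_k'|\to0$. By (3) and (17), $|s_k-s_k'|\le Ce^{-cT}+o(1)$ for $\eta k\ge T$. For $\eta k\le T$, both Gram recursions converge to the same flow started from $I$, so $s_k-s_k'=o(1)$. Letting $T\to\infty$ gives $\sup_k|z_k-z_k'|\to0$, which proves Theorem 1. ∎
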